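# Early stopping and non-parametric regression: Distribution-free guarantees beyond the design points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskutti, Wainwright and Yu proved that kernel gradient descent, stopped according to the critical empirical radius $\hat\varepsilon_n$, has squared error at most $12\hat\varepsilon_n^2$ at the design points. We prove that this bound extends to new points, for every kernel, covariate distribution and noise level, on a region determined by covariates alone. With probability $1-\delta$, the region misses a fraction $O((\hat d+\log(1/\delta))/n)$ of the population, where $\hat d$ is the empirical effective dimension. In general, no method can miss less than order $\hat d/n$. We use no boundedness, moment or embedding condition and lose no logarithmic factor. The error bound survives arbitrary covariate shift. A second stopping rule adapts to unknown, possibly mis-specified targets. The main tool is a comparison of empirical and population norms that holds for every distribution and has a sharp leading constant.

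## 1 Introduction

Gradient descent on a least-squares loss fits the smooth part of the data first, so halting it early acts as a regularizer [6, 29]. For a reproducing kernel Hilbert space (RKHS), Raskutti, Wainwright and Yu [23] showed how to read a good stopping time from the eigenvalues of the kernel matrix. Their main theorem bounds the error at the design points by $12\hat\varepsilon_n^2$, for any kernel and any target in the unit ball. Their bound at a new point is more restricted. It requires a bounded kernel, and its constant must depend on the ratio of the kernel bound to the noise level.

Later work treated other losses [28, 24] and developed adaptive rules based on residuals [4, 7, 2]. The recent rule of Nguyen and Mücke [20] adapts to all smoothness levels of a well-specified target. The out-of-sample results in this literature concern spaces of bounded functions. For rough targets, optimal rates for spectral methods have been obtained under further embedding conditions [22, 9, 30]. Another line of work allows arbitrary covariates by truncating predictions [12, 19, 13], but its bounds scale with the size of the response instead of the noise level. This leaves a basic question: how much of the fixed design theorem remains true at new points when nothing is assumed about the kernel or the covariates?

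We show that the whole bound remains true outside a small set that can be identified without the responses. Theorem 1 treats the stopping rule of [23]. It contains the fixed design and random design upper bounds of that paper as special cases, up to constants. Theorem 2 removes the assumption that the target lies in the RKHS. Both follow from Theorem 3, which says that the empirical norm dominates the $L^2$ norm of a measure close to the population. For a kernel of rank $d$, the squared Hellinger distance between this measure and the population is at most about $d/n$.

The usual lower bounds on empirical norms need bounded leverage and lose a logarithm [26], or need moment or small-ball conditions [25, 21, 16]. To our knowledge, Theorem 3 is new. It draws on several earlier ideas. Abstaining on test points is studied in [11, 14], and Goel et al. [10] remove test points until a second-moment comparison holds, under regularity assumptions on the training distribution. Cohen et al. [8] combine leave-one-out leverage with reweighting of rows, and barrier potentials for covariance matrices come from [3, 25]. Aden-Ali et al. [1] pair a forward and a backward martingale to turn leave-one-out bounds into tail bounds. Our new ingredient is a concave program whose solution obeys a leave-one-out inequality even though the weights respond to the sample.

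## 2 Background and problem formulation

### 2.1 Non-parametric regression and kernel classes

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim\mathbb P$ and
$$y_i=f^*(x_i)+w_i,\qquad \mathbb E[e^{aw_i}\mid x_i]\le e^{a^2\sigma^2/2}\quad\text{for all }a\in\mathbb R .$$
The parameter $\sigma>0$ is known. Let $\mathbb K$ be any measurable positive semidefinite kernel with separable RKHS $\mathcal H$. We do not require $\mathcal H\subset L^2(\mathbb P)$. Write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and for $\eta,M>0$ put
$$\|g\|_n^2=\frac1n\sum_{i=1}^n g(x_i)^2,\qquad \|g\|_{n,\eta}^2=\|g\|_n^2+\frac{\|g\|_{\mathcal H}^2}{\eta},\qquad \|g\|_{[M]}^2=\int\min\{g^2,M^2\}\,d\mathbb P .$$

The matrix $K=(\mathbb K(x_i,x_j)/n)_{ij}$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. Its nonzero eigenvalues are those of the operator $\hat\Sigma=\frac1n\sum_i\mathbb K(\cdot,x_i)\otimes\mathbb K(\cdot,x_i)$ on $\mathcal H$. We use two versions of the effective dimension,
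$$\hat d(\eta)=\sum_j\min\{1,\eta\hat\lambda_j\},\qquad N(\eta)=\sum_j\frac{\eta\hat\lambda_j}{1+\eta\hat\lambda_j},$$
which satisfy $N\le\hat d\le2N$. The letters $c,c_1,c_2$ denote universal constants whose values may change.

### 2.2 Gradient update equation

Starting from $f_0=0$, gradient descent computes
$$f_{t+1}=f_t+\frac{\alpha_t}{n}\sum_{i=1}^n\big(y_i-f_t(x_i)\big)\mathbb K(\cdot,x_i).\tag{1}$$
The step sizes may depend on the covariates. We require $0<\alpha_t\le1/\hat\lambda_1$ and $\eta_t:=\sum_{\tau<t}\alpha_\tau\to\infty$. Let $t(\eta)=\max\{t:\eta_t\le\eta\}$, and define $\hat\eta$, $\hat\varepsilon_n$ and $\hat T$ by
$$\frac{\sigma^2\hat d(\hat\eta)}{n}=\frac1{4e^2\hat\eta},\qquad\hat\varepsilon_n^2=\frac1{\hat\eta},\qquad\hat T=t(\hat\eta).\tag{2}$$
These are the critical radius and stopping time of [23], since the local Rademacher complexity used there equals $\varepsilon\,(\hat d(\varepsilon^{-2})/n)^{1/2}$. If $K=0$, all iterates vanish and our statements are read in the limit $\hat\eta\to\infty$.

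### 2.3 Extrapolation and abstention

An example shows what can be hoped for at new points. Fix $d\le n$ and $B>0$. Let $\mathbb P$ put mass $1/(2n)$ on each of $1,\dots,d$ and the rest on $0$. Let $\mathbb K(j,j)=B^2$ for $j\ge1$, with all other values zero. Give the values $f^*(j)=\pm B/\sqrt d$ independent uniform signs, and set $f^*(0)=0$. Then $\|f^*\|_{\mathcal H}=1$ and $\hat\varepsilon_n^2\le4e^2\sigma^2d/n$, whatever the value of $B$.

Each $j\ge1$ is absent from the sample with probability at least $1/2$, and its sign is then independent of the data. So any estimator $\hat f$ and any data-dependent set $G$ satisfy
$$\mathbb E\int_G(\hat f-f^*)^2d\mathbb P\ \ge\ \frac{B^2}{d}\Big(\frac d{4n}-\mathbb E\,\mathbb P(G^c)\Big).\tag{3}$$
A bound that depends only on $\hat\varepsilon_n$ must therefore exclude mass of order $d/n$.

We choose the excluded set as follows. Let $\mathbb Q$ be the distribution on which predictions are wanted. For $\theta\in(0,1/2]$, let
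$$\Delta_\eta(\mathbb Q)=\min_{0\le h\le1}\Big\{\int h^2d\mathbb Q\ :\ (1-\theta)\int(1-h)^2g^2\,d\mathbb Q\le\|g\|_{n,\eta}^2\ \text{ for all }g\in\mathcal H\Big\}.\tag{4}$$
The feasible set contains $h=1$, is convex, and is closed in $L^2(\mathbb Q)$ by Fatou's lemma. Hence the minimizer $h$ exists and is unique. Taking $\theta=1/9$, we define the *prediction region* $G_\eta(\mathbb Q)=\{h\le1/4\}$. The constraint and Markov's inequality give
$$\int_{G_\eta(\mathbb Q)}g^2\,d\mathbb Q\le2\|g\|_{n,\eta}^2\quad\text{for all }g\in\mathcal H,\qquad\mathbb Q\big(G_\eta(\mathbb Q)^c\big)\le16\,\Delta_\eta(\mathbb Q).\tag{5}$$
The difficulty is to prove that $\Delta_\eta$ is small.

Let $\mathbb P'_m$ be the empirical measure of $m$ further independent covariates from $\mathbb P$. Put $\mathbb P'_\infty=\mathbb P$, and define $r$ by
$$\frac1r=\frac1n+\frac1m .$$
For finite $m$ and $\mathbb Q=\mathbb P'_m$, problem (4) is a convex program in the $m$ variables $(1-h_j)^2$ with one linear matrix inequality. It needs only the kernel matrix of the training and test covariates.

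## 3 Main results and their consequences

### 3.1 Stopping rules and general error bounds

Throughout, fix $u\ge1$ and $m\in\{1,2,\dots,\infty\}$.

**Theorem 1.** *Suppose that $\|f^*\|_{\mathcal H}\le1$. With probability at least $1-c_1e^{-u}$, the following hold simultaneously for all probability measures $\mathbb Q$, with $G=G_{\hat\eta}(\mathbb Q)$.*

*(a) For all $\eta\le\hat\eta$ we have $\int_G(f_{t(\eta)}-f^*)^2d\mathbb Q\le12/\eta+112\sigma^2u/n$. In particular,*
$$\int_G(f_{\hat T}-f^*)^2\,d\mathbb Q\ \le\ 12\,\hat\varepsilon_n^2+\frac{112\,\sigma^2u}{n}.$$

*(b) Writing $H^2(\mathbb Q,\mathbb Q')=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb Q'})^2$, we have*
$$\mathbb Q(G^c)\ \le\ c_2\,\frac{\hat d(\hat\eta)+u}{r}+32\,H^2(\mathbb Q,\mathbb P'_m).$$

*(c) With no point excluded, for every $M>0$,*
$$\|f_{\hat T}-f^*\|_{[M]}^2\ \le\ c_2\Big(1+\frac{M^2}{\sigma^2}\Big)\Big(\hat\varepsilon_n^2+\frac{\sigma^2u}n\Big).$$

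**Remarks.** By (b), among $n$ fresh test points the method abstains on only $O(\hat d(\hat\eta)+u)$. On the others it has the fixed design guarantee. If an adversary replaces $k$ test points, (a) is unaffected and the bound on the number of abstentions grows by $O(k)$. By (3), the order $\hat d/n$ of the excluded mass cannot be reduced in general.

When $\mathbb Q$ is the empirical measure of the design, $h=0$ is feasible. Nothing is excluded, and (a) is the fixed design bound of [23] with an explicit confidence term.

Suppose next that $\mathbb K(x,x)\le B^2$ and $\sigma^2u\le n\hat\varepsilon_n^2$. Inequality (10) below gives $\|f_{\hat T}-f^*\|_{\mathcal H}\le8$. Truncation at $M=8B$ then has no effect, and (c) yields
$$\|f_{\hat T}-f^*\|_2^2\le c\,(1+B^2/\sigma^2)\,\hat\varepsilon_n^2 .$$
This is the random design bound of [23], expressed through the observable radius.

We now drop all assumptions on $f^*$. Fix a horizon $\bar\eta\in(0,\infty)$, which may depend on the covariates, and let
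$$\tilde T\in\arg\min_{t:\,\eta_t\le\bar\eta}\Big\{\|y-f_t\|_n^2+\frac{3\sigma^2\hat d(\eta_t)}n\Big\}.\tag{6}$$
This is a variant of Mallows' criterion [17], and its in-sample analysis follows the theory of ordered smoothers [15]. The out-of-sample guarantee is the new part. For $g\in\mathcal H$, define
$$\mathcal E(g)=\|g-f^*\|_n^2+\inf_{0<\eta\le\bar\eta}\Big\{\frac{\|e^{-\eta\hat\Sigma/2}g\|_{\mathcal H}^2}{\eta}+\frac{\sigma^2(\hat d(\eta)+u)}n\Big\}.$$

**Theorem 2 (Arbitrary targets).** *Let $f^*$ be any measurable function. With probability at least $1-c_1e^{-u}$, the following hold for all $g\in\mathcal H$, all $\mathbb Q$ and all $M>0$.*

*(a) The region $G=G_{\bar\eta}(\mathbb Q)$ satisfies Theorem 1(b) with $\hat d(\bar\eta)$ in place of $\hat d(\hat\eta)$, and*
$$\int_G(f_{\tilde T}-f^*)^2d\mathbb Q\le2\int_G(g-f^*)^2d\mathbb Q+c_2\,\mathcal E(g).$$

*(b) With no point excluded,*
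$$\|f_{\tilde T}-f^*\|_{[M]}^2\le2\|g-f^*\|_{[M]}^2+c_2(1+M^2/\sigma^2)\,\mathcal E(g).$$

The horizon thus sets a budget for abstention, and the rule competes with every stopping time within that budget. Both theorems rest on a statement about covariates alone.

**Theorem 3 (Comparison of norms).** *For every kernel, every $\mathbb P$ and every $\theta\in(0,1/2]$, with probability at least $1-5e^{-u}$,*
$$\Delta_\eta(\mathbb P'_m)\ \le\ \Big(\frac1n+\frac1m\Big)\Big((1+c\theta)N(\eta)+\frac{c\,u}{\theta^3}\Big)\qquad\text{for all }\eta>0 .$$
*The leading constant is sharp: for $m=\infty$, the factor $1+c\theta$ cannot be replaced by one whose limit as $\theta\to0$ is less than $1$.*

Gaussian covariates attain the constant, through the lower edge $(1-\sqrt{d/n})^2$ of the Marchenko–Pastur law. In this sense, no distribution is asymptotically worse than the Gaussian.

### 3.2 Some consequences for specific kernel classes

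**Kernels with polynomial eigendecay.** Suppose that $\mathbb E\,\mathbb K(X,X)<\infty$. Let $(\lambda_k,\phi_k)$ be the eigenpairs of the kernel in $L^2(\mathbb P)$ with $\lambda_k>0$, and assume that
$$\lambda_k\le Ck^{-2\nu}\quad\text{for some }\nu>1/2.\tag{7}$$

**Corollary 1.** *Assume (7), $\|f^*\|_{\mathcal H}\le1$ and $\sigma^2\le n$. For $G=G_{\hat\eta}(\mathbb P)$ and a constant $C'$ depending only on $(C,\nu)$,*
$$\mathbb E\int_G(f_{\hat T}-f^*)^2d\mathbb P\le C'\Big(\frac{\sigma^2}n\Big)^{\frac{2\nu}{2\nu+1}},\qquad\mathbb E\,\mathbb P(G^c)\le\frac{C'}n\Big(\frac n{\sigma^2}\Big)^{\frac1{2\nu+1}} .$$

The classical rate therefore holds however small the noise is. For noise-free data and $a\in[1/n,1]$, we may take $\sigma^2=n(an)^{-2\nu-1}$. The error is then $O((an)^{-2\nu})$ outside mass $O(a)$. Without abstention, (3) with $d=B=1$ shows that no method beats $1/(4n)$ in the worst case, even for bounded kernels and targets.

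**Corollary 2.** *Assume (7), and let $f^*=\sum_k\lambda_k^{s/2}\kappa_k\phi_k$ with $s>0$ and $\sum_k\kappa_k^2<\infty$. If $s>1$, assume also that the kernel is bounded. Put $\varrho_n=n^{-2\nu s/(2\nu s+1)}$, let $a_n/\varrho_n\to\infty$, and take $\bar\eta=\sup\{\eta\le e^n:\hat d(\eta)\le a_nn\}$. Then for $G=G_{\bar\eta}(\mathbb P)$ and each fixed $M$,*
$$\int_G(f_{\tilde T}-f^*)^2d\mathbb P=O_P(\varrho_n),\qquad\mathbb P(G^c)=O_P(a_n),\qquad\|f_{\tilde T}-f^*\|_{[M]}^2=O_P(\varrho_n).$$

The choice $a_n=1/\log n$ works for all $(s,\nu)$ at once. The target may be unbounded, and no embedding condition is needed.

**Finite rank kernels.** If the kernel has rank $d$, then $\hat d\le d$. Theorem 1 gives error $O(\sigma^2(d+u)/n)$ outside mass $O((d+u)/n)$, with no moment assumption on the features.

### 3.3 Comparison with other stopping rules

The rules of [7, 2, 20] have optimal rates over smoothness classes, for bounded kernels. The rule (6) can also be compared with all other procedures for each individual kernel and design. Let $(e_k)$ be an orthonormal basis of $\mathcal H$, and let $(Z_k)$ be i.i.d. standard normal.

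**Proposition 1.** *Fix any kernel, any $\mathbb P$ and any $\eta>0$. Draw $f^*=(\sigma^2\eta/n)^{1/2}\sum_kZ_ke_k$, and let the noise be $N(0,\sigma^2)$. For any horizon $\bar\eta\ge\eta$,*
$$\mathbb E\|f_{\tilde T}-f^*\|_{[\sigma]}^2\ \le\ c\,\inf_{\hat f}\mathbb E\|\hat f-f^*\|_{[\sigma]}^2+\frac{c\,\sigma^2}n .$$
*The infimum is over all estimators, including those that know $\eta$ and $\mathbb P$.*

### 3.4 Connections to kernel ridge regression

Let $\hat f_\eta$ minimize $\|y-f\|_n^2+\|f\|_{\mathcal H}^2/\eta$ over $\mathcal H$. The parallel between ridge regression and early stopping found in [23] persists, and one region serves both methods.

**Proposition 2.** *Theorem 1 holds with $\hat f_\eta$ in place of $f_{t(\eta)}$ and $\hat f_{\hat\eta}$ in place of $f_{\hat T}$.*

## 4 Proofs

We first derive Theorems 1 and 2 from Theorem 3, and then prove Theorem 3. Auxiliary arguments are in the appendices. Each event that we assert contains a measurable event of the stated probability, and expectations involving $G_\eta(\mathbb P)$ may be read as outer expectations.

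### 4.1 Proof of Theorem 1

Write $K=U\,\mathrm{diag}(\hat\lambda_j)\,U^\top$, and put $\tilde v=U^\top v/\sqrt n$ for $v\in\mathbb R^n$. Let $S_t(\mu)=\prod_{\tau<t}(1-\alpha_\tau\mu)$. The iterate is a linear function $f_t=L_ty$ of the responses. Induction on (1) shows that $L_tv$ lies in the span of the functions $\mathbb K(\cdot,x_i)$ and has values $(I-S_t(K))v$ on the design. It also shows that $L_t\,g(x_1^n)=g-S_t(\hat\Sigma)g$ for $g\in\mathcal H$. Hence
$$f_t-g=-S_t(\hat\Sigma)g+L_t\,(f^*-g)(x_1^n)+L_tw.\tag{8}$$

**Lemma 1 (Shrinkage).** *Let $\eta>0$ and $\mu\in[0,\hat\lambda_1]$.*

*(a) If $\eta_t\le\eta$, then $0\le1-S_t(\mu)\le\min\{1,\eta\mu\}$ and $\|L_tv\|_{n,\eta}^2\le2\sum_j\min\{1,\eta\hat\lambda_j\}\tilde v_j^2$.*

*(b) If $t=t(\eta)$, then $S_t(\mu)\le\min\{1,e^{1-\eta\mu}\}$ and $\|S_t(\hat\Sigma)g\|_{n,\eta}^2\le2\|g\|_{\mathcal H}^2/\eta$.*

With $\varphi=U^\top f^*(x_1^n)/\sqrt n$, define
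$$V(\eta)=\sum_j\min\{1,\eta\hat\lambda_j\}\tilde w_j^2,\qquad b_t^2=\sum_jS_t(\hat\lambda_j)^2\varphi_j^2,\qquad X_t=\sum_jS_t(\hat\lambda_j)^2\varphi_j\tilde w_j .$$

**Lemma 2 (Noise).** *With probability at least $1-c_1e^{-u}$, for all $\eta\ge0$ and all $t$,*
$$V(\eta)\le\frac{\sigma^2}n\Big(\frac54\hat d(\eta)+14u\Big),\qquad|X_t|\le\frac{b_t^2}4+\frac{c\,\sigma^2u}n.\tag{9}$$

Both lemmas are proved in Appendix A. Let $\eta\le\hat\eta$, so that $\sigma^2\hat d(\eta)/n\le1/(4e^2\eta)$ by (2). Taking $g=f^*$ in (8) gives
$$\|f_{t(\eta)}-f^*\|_{n,\eta}\le\sqrt{2/\eta}+\sqrt{2V(\eta)}\le\Big(\sqrt2+\sqrt{\tfrac5{8e^2}}\Big)\frac1{\sqrt\eta}+\sqrt{\frac{28\sigma^2u}n}.$$
The constant in parentheses is less than $\sqrt3$, so
$$\|f_{t(\eta)}-f^*\|_{n,\eta}^2\le\frac6\eta+\frac{56\sigma^2u}n.\tag{10}$$
Since $\|\cdot\|_{n,\hat\eta}\le\|\cdot\|_{n,\eta}$, part (a) follows from (5).

For (b), let $p$ and $q$ be densities of $\mathbb P'_m$ and $\mathbb Q$ with respect to a common measure. Let $h$ solve (4) for $\mathbb P'_m$, and set $1-h'=\min\{1,(1-h)\sqrt{p/q}\}$ on $\{q>0\}$. Then $(1-h')^2q\le(1-h)^2p$, so $h'$ is feasible for $\mathbb Q$. Also $h'\sqrt q\le|\sqrt q-\sqrt p|+h\sqrt p$. Therefore, for every $\eta$,
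$$\Delta_\eta(\mathbb Q)\le2\Delta_\eta(\mathbb P'_m)+2H^2(\mathbb Q,\mathbb P'_m).$$
Now apply (5) and Theorem 3 with $\theta=1/9$. Since Theorem 3 is uniform in $\eta$, it applies at the random value $\hat\eta$.

For (c), use Theorem 3 with $m=\infty$ and split the integral over $G_\eta(\mathbb P)$ and its complement. This gives
$$\|g\|_{[M]}^2\le2\|g\|_{n,\eta}^2+cM^2\,\frac{\hat d(\eta)+u}n\qquad\text{for all }g\in\mathcal H\text{ and }\eta,M>0.\tag{11}$$
Combine this with (10) and (2) at $\eta=\hat\eta$. ∎

### 4.2 Proof of Theorem 2

Work on the events used above. The training error satisfies
$$\|y-f_t\|_n^2-\sum_j\tilde w_j^2=b_t^2+2X_t-\sum_j\big(1-S_t(\hat\lambda_j)^2\big)\tilde w_j^2 .$$
By Lemma 1(a), the last sum lies in $[0,2V(\eta_t)]$. So (6) and (9) imply, whenever $\eta_t\le\bar\eta$,
$$\frac12b_{\tilde T}^2+\frac{\sigma^2\hat d(\eta_{\tilde T})}{2n}\le\frac32b_t^2+\frac{3\sigma^2\hat d(\eta_t)}n+\frac{c\,\sigma^2u}n.\tag{12}$$

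Fix $g\in\mathcal H$ and $\eta\le\bar\eta$, and put
$$D=\|e^{-\eta\hat\Sigma/2}g\|_{\mathcal H}^2/\eta,\qquad E=\|g-f^*\|_n^2+D+\sigma^2(\hat d(\eta)+u)/n .$$
As $S_t(K)$ is a contraction, $\big|b_t-\|S_t(\hat\Sigma)g\|_n\big|\le\|g-f^*\|_n$ for every $t$. Write $z=\eta\mu$. For $t=t(\eta)$, Lemma 1(b) gives $zS_t(\mu)^2\le ze^{2-2z}\le e^{1-z}$, and hence $\|S_t(\hat\Sigma)g\|_n^2\le eD$. Inserting this in (12), and setting $\eta'=\max\{\eta,\eta_{\tilde T}\}$, we obtain
$$\|S_{\tilde T}(\hat\Sigma)g\|_n^2+\frac{\sigma^2(\hat d(\eta')+u)}n\le cE.\tag{13}$$

Considering $z\ge1$ and $z<1$ separately shows that $S_{\tilde T}(\mu)^2\le zS_{\tilde T}(\mu)^2+e^{1-z}$. Thus
$$\|S_{\tilde T}(\hat\Sigma)g\|_{n,\eta'}^2\le\|S_{\tilde T}(\hat\Sigma)g\|_{n,\eta}^2\le2\|S_{\tilde T}(\hat\Sigma)g\|_n^2+eD\le cE .$$
By Lemma 1(a), the other two terms in (8) have squared $\|\cdot\|_{n,\eta'}$ norms at most $2\|g-f^*\|_n^2$ and $2V(\eta')$. By (9) and (13), it follows that $\|f_{\tilde T}-g\|_{n,\eta'}^2\le cE$.

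Since $\eta'\le\bar\eta$, the error bound in (a) follows from (5), the triangle inequality and an infimum over $\eta$. The bound on $\mathbb Q(G^c)$ was proved for all $\eta$ in Section 4.1. For (b), apply (11) at $\eta'$ to $f_{\tilde T}-g$, and use (13) and the triangle inequality for $\|\cdot\|_{[M]}$. ∎

### 4.3 Proof of Theorem 3

The main step is an exponential bound for fixed $\eta$ and finite $m$:
$$\mathbb E\exp\Big\{\frac{\theta^2}5\Big(r\,\Delta_\eta(\mathbb P'_m)-\frac{1+\theta}{1-\theta}N(\eta)\Big)\Big\}\le3.\tag{14}$$
By exchangeability, we may fix the $n+m$ covariates and assign them by a uniform random permutation $\pi$. Let $A_k=\{\pi(1),\dots,\pi(k)\}$, so that $A_n$ is the training set.

Represent the kernel sections by vectors $v_1,\dots,v_{n+m}$, using an orthonormal basis of a finite-dimensional subspace that contains them. Put $\rho=n/\eta$, and for an index set $A$ let
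$$C_A=\rho I+\sum_{i\in A}v_iv_i^\top,\qquad N_A=\operatorname{tr}(I-\rho C_A^{-1}).$$
Then $N_A$ increases with $A$, and $N_{A_n}=N(\eta)$. The constraint in (4) becomes
$$\frac{1-\theta}m\sum_{j\notin A_n}(1-h_j)^2v_jv_j^\top\preceq\frac1nC_{A_n}.\tag{15}$$
We may optimize over vectors $(h_j)$, because the unique minimizer gives equal values to repeated test points.

#### 4.3.1 A concave program

Set
$$\beta_0=1+n/m,\qquad\beta=(1+\theta)\beta_0,\qquad\psi(q)=\frac q{1+\beta q}.$$
For an index set $A$ and $\gamma\ge0$, let $Y(A,\gamma)$ maximize
$$\log\det Y-\operatorname{tr}(C_AY)+\gamma\sum_{j\notin A}\psi(v_j^\top Yv_j)\tag{16}$$
over positive definite matrices $Y$. The objective is strictly concave. Since $\psi$ is bounded, it tends to $-\infty$ at the boundary and at infinity. So the maximizer exists and is unique. Define
$$\ell_j(A,\gamma)=v_j^\top Y(A,\gamma)v_j,\qquad h_j(A,\gamma)=\beta\,\psi\big(\ell_j(A,\gamma)\big)\in[0,1).$$

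**Lemma 3.** *For every $A$ and $\gamma\ge0$:*

*(a) $\gamma\sum_{j\notin A}(1-h_j)^2v_jv_j^\top\preceq C_A$.*

*(b) $\sum_{i\in A}\ell_i\le N_A+\frac\gamma\beta\sum_{j\notin A}(h_j-h_j^2)$.*

*(c) The sum $\sum_{j\notin A}h_j(A,\gamma)$ is non-decreasing in $\gamma$.*

*(d) If $j\notin A$, $\ell=\ell_j(A,\gamma)$ and $\ell'=\ell_j(A\cup\{j\},\gamma)$, then $\ell'\ge\ell/(1+(1+\gamma)\ell)$.*

*Proof.* The first-order condition is
$$Y^{-1}=C_A-\gamma\sum_{j\notin A}\psi'(\ell_j)v_jv_j^\top.\tag{17}$$
Since $\psi'(\ell_j)=(1-h_j)^2$ and $Y^{-1}\succ0$, part (a) follows.

Multiply (17) by $Y$, take traces, and use $\ell_j\psi'(\ell_j)=(h_j-h_j^2)/\beta$. This gives
$$\sum_{i\in A}\ell_i=\operatorname{tr}(I-\rho Y)+\frac\gamma\beta\sum_{j\notin A}(h_j-h_j^2).$$
Equation (17) also gives $Y\succeq C_A^{-1}$, which proves (b).

For (c), take $\gamma<\gamma'$. Each of the two maximizers is at least as good as the other for its own objective. Adding these two inequalities gives the claim.

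For (d), we may assume $\ell>\ell'$, in which case $v_j\ne0$ and $\ell'>0$. Write $Y=Y(A,\gamma)$ and $Y'=Y(A\cup\{j\},\gamma)$. The function $\Gamma(Y)=\gamma\sum_{i\notin A\cup\{j\}}\psi(v_i^\top Yv_i)$ is concave, and (17) gives
$$Y'^{-1}-Y^{-1}=\big(1+\gamma\psi'(\ell)\big)v_jv_j^\top+\nabla\Gamma(Y)-\nabla\Gamma(Y').$$
Take the trace inner product with $Y-Y'$. By concavity of $\Gamma$ and $\psi'\le1$,
$$\operatorname{tr}\big[(Y'^{-1}-Y^{-1})(Y-Y')\big]\le(1+\gamma)(\ell-\ell').$$
The left side equals $\sum_i(\chi_i+\chi_i^{-1}-2)$, where the $\chi_i$ are the eigenvalues of $Y'^{-1/2}YY'^{-1/2}$. Every term is non-negative, and the largest eigenvalue is at least $\ell/\ell'>1$. So the left side is at least $(\ell-\ell')^2/(\ell\ell')$. Hence $\ell-\ell'\le(1+\gamma)\ell\ell'$, which is (d). ∎

#### 4.3.2 Two martingales

Let
$$\gamma_k=\frac k{n+m-k},\qquad J=\lceil\theta r\rceil,\qquad k_0=n-J+1,\qquad a=\frac\theta{1+\theta}.$$
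For $k\le n$ we have $1+\gamma_k\le\beta_0$. Let $p_k$ and $q_k$ be the averages of $h_j(A_k,\gamma_k)$ and $h_j(A_k,\gamma_k)^2$ over $j\notin A_k$. For $k_0\le k\le n$, put
$$R_k=1+\theta\beta_0\,\ell_{\pi(k)}(A_k,\gamma_k).$$
We bound $R_k$ in both directions of time, writing $N=N(\eta)$ and using $\theta\beta_0=a\beta$.

*Backward.* Condition on $\pi(k+1),\dots,\pi(n+m)$. This determines $A_k$ and $N$, all $p_i,q_i$ with $i\ge k$, and all $R_i$ with $i>k$. The index $\pi(k)$ is uniform on $A_k$. By Lemma 3(b), the conditional mean of $R_k$ is at most $1+a(\beta N/k+p_k-q_k)$. Integrating out $k=k_0,k_0+1,\dots,n$ in turn shows that
$$\Xi_1=\prod_{k=k_0}^nR_k\,e^{-a(\beta N/k+p_k-q_k)}\quad\text{satisfies}\quad\mathbb E\,\Xi_1\le1 .$$

*Forward.* Condition on $\pi(1),\dots,\pi(k-1)$, so that $j=\pi(k)$ is uniform outside $A_{k-1}$. With $\ell=\ell_j(A_{k-1},\gamma_k)$, Lemma 3(d) gives
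$$\frac1{R_k}\le\frac{1+\beta_0\ell}{1+\beta\ell}=1-a\,h_j(A_{k-1},\gamma_k).$$
Since $\gamma_k\ge\gamma_{k-1}$, Lemma 3(c) shows that the conditional mean of $1/R_k$ is at most $1-ap_{k-1}$. Therefore
$$\Xi_2=\prod_{k=k_0}^nR_k^{-1}e^{ap_{k-1}}\quad\text{satisfies}\quad\mathbb E\,\Xi_2\le1 .$$

By Cauchy–Schwarz, $\mathbb E\sqrt{\Xi_1\Xi_2}\le1$. In the product, the $R_k$ cancel and the terms $p_k\in[0,1]$ telescope. With $q_*=\min_{k_0\le k\le n}q_k$, this leaves
$$\log(\Xi_1\Xi_2)\ge aJ\,(q_*-\beta N/k_0)-a.\tag{18}$$

It remains to relate $q_*$ to (4). Let $\omega=(m+J-1)/m$. Since $J-1\le\theta r$ and $r/n+r/m=1$, we have $\omega\le1+\theta$, and for $k_0\le k\le n$,
$$\frac n{m\gamma_k}\le\frac{\omega n}{k_0}\le\frac{1+\theta r/m}{1-\theta r/n}\le\frac1{1-\theta}.\tag{19}$$
By Lemma 3(a), $C_{A_k}\preceq C_{A_n}$ and (19), the vector $(h_j(A_k,\gamma_k))_{j\notin A_n}$ satisfies (15). Its mean square is at most $\omega q_k$. Hence $\Delta_\eta(\mathbb P'_m)\le\omega q_*$.

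Since $\beta/n=(1+\theta)/r$, inequality (19) also gives
$$Z:=r\,\Delta_\eta(\mathbb P'_m)-\frac{1+\theta}{1-\theta}N\ \le\ r\omega\,(q_*-\beta N/k_0).$$
On the event $Z\ge0$, inequality (18) now yields
$$\tfrac12\log(\Xi_1\Xi_2)\ge\frac{\theta^2Z}{2(1+\theta)^2}-\frac a2\ge\frac{\theta^2Z}5-\frac16 .$$
Thus $\mathbb Ee^{\theta^2Z/5}\le1+e^{1/6}\le3$, which is (14).

#### 4.3.3 Passing to the population

Fix the training covariates, and let $(h_j)$ solve (4) for test points $x'_1,\dots,x'_m$. By uniqueness, this solution is measurable and equivariant under permutations of the test points. Define $\bar h(x)$ as the expectation of $h_1$ over $x'_2,\dots,x'_m$ when $x'_1=x$. For every $g\in\mathcal H$, Jensen's inequality and symmetry give
$$\int(1-\bar h)^2g^2d\mathbb P\le\mathbb E\Big[\frac1m\sum_j(1-h_j)^2g(x'_j)^2\,\Big|\,x_1^n\Big]\le\frac{\|g\|_{n,\eta}^2}{1-\theta}.$$
In the same way, $\int\bar h^2d\mathbb P\le\mathbb E[\Delta_\eta(\mathbb P'_m)\mid x_1^n]$. Consequently
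$$\Delta_\eta(\mathbb P)\le\bar\Delta_\eta:=\liminf_{m\to\infty}\mathbb E[\Delta_\eta(\mathbb P'_m)\mid x_1^n].$$
By Jensen's inequality and Fatou's lemma, $\bar\Delta_\eta$ satisfies (14) with $r=n$.

#### 4.3.4 Uniformity in $\eta$

Write $\Delta_\eta$ for $\Delta_\eta(\mathbb P'_m)$ if $m<\infty$, and for $\bar\Delta_\eta$ otherwise. Both $\Delta_\eta$ and $N(\eta)$ are non-decreasing in $\eta$. Appendix B.1 proves the following.

**Lemma 4.** *For all $\eta>0$ and $b\in\mathbb R$, $\ \mathbb Ee^{bN(\eta)}\le\exp\{(e^b-1)\,\mathbb EN(\eta)\}$.*

For integers $k\ge1$, let $I_k=\{\eta:k-1\le\mathbb EN(\eta)<k\}$ and $u_k=u+3\log(1/\theta)+\theta^3k$. Fix $\eta\in I_k$. By (14) and Lemma 4 with $b=\pm\theta$, the inequalities
$$r\Delta_\eta\le\frac{1+\theta}{1-\theta}\Big((1+\theta)k+\frac{u_k}\theta\Big)+\frac{5u_k}{\theta^2},\qquad N(\eta)\ge(1-\theta)(k-1)-\frac{u_k}\theta$$
fail with probabilities at most $4e^{-u_k}$ and $e^{-u_k}$. For each inequality the failure events are nested in $\eta$, so the same bounds hold for their unions over $I_k$. Moreover, $\sum_k5e^{-u_k}\le5e^{-u}$.

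Outside these events, every $\eta\in I_k$ satisfies
$$r\Delta_\eta\le(1+c\theta)k+cu/\theta^3,\qquad(1-\theta-\theta^2)k\le N(\eta)+cu/\theta^3 .$$
As $1-\theta-\theta^2\ge1/4$, the upper bound follows. Sharpness is proved in Appendix B.2. ∎

### 4.4 Proof of Corollaries

Let $\Sigma=\mathbb E\hat\Sigma$, and let $\Pi$ project onto its eigenvectors with $\eta\lambda_k\ge1$. Ky Fan's maximum principle gives $\hat d(\eta)\le\operatorname{rank}\Pi+\eta\operatorname{tr}((I-\Pi)\hat\Sigma)$. Under (7), therefore,
$$\mathbb E\hat d(\eta)\le\sum_k\min\{1,\eta\lambda_k\}\le C'\eta^{1/(2\nu)}.\tag{20}$$

**Proof of Corollary 1.** Considering $\eta\le\hat\eta$ and $\eta>\hat\eta$ in (2) shows that $\hat\varepsilon_n^2\le1/\eta+4e^2\sigma^2\hat d(\eta)/n$ for every $\eta$. Taking $\eta=(n/\sigma^2)^{2\nu/(2\nu+1)}$ and using (20) gives $\mathbb E\hat\varepsilon_n^2\le C'/\eta$. Also $\hat d(\hat\eta)=n\hat\varepsilon_n^2/(4e^2\sigma^2)$. Now integrate Theorem 1(a) and (b) over $u$. ∎

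**Proof of Corollary 2.** Take $\eta=n^{2\nu/(2\nu s+1)}$, so that $\eta^{-s}=\varrho_n$. By (20), $\hat d(\eta)=O_P(n\varrho_n)$, and so $\eta\le\bar\eta$ with probability tending to one.

If $s\le1$, let $g=\sum_{\eta\lambda_k\ge1}\lambda_k^{s/2}\kappa_k\phi_k$. Then $\mathbb E\|g-f^*\|_n^2=\|g-f^*\|_2^2$ and $\|g\|_{\mathcal H}^2/\eta$ are both at most $\eta^{-s}\sum_k\kappa_k^2$.

If $s>1$, the series for $f^*$ converges in $\mathcal H$, and we let $g$ be its sum. Then $\|e^{-\eta\Sigma/2}g\|_{\mathcal H}^2/\eta=O(\eta^{-s})$, and
$$(e^{-\eta\hat\Sigma/2}-e^{-\eta\Sigma/2})g=\int_0^{\eta/2}e^{-(\eta/2-\tau)\hat\Sigma}(\Sigma-\hat\Sigma)e^{-\tau\Sigma}g\,d\tau .$$
If $\mathbb K(x,x)\le B^2$, the integrand has mean squared $\mathcal H$-norm at most $B^2\|e^{-\tau\Sigma}g\|_2^2/n\le B^2\|g\|_{\mathcal H}^2/(2e\tau n)$. By Minkowski's inequality, the integral has mean squared norm $O(\eta/n)$.

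In both cases $\|g-f^*\|_2^2+\mathcal E(g)=O_P(\varrho_n)$, and Theorem 2 applies. ∎

### 4.5 Proof of Propositions 1 and 2

For Proposition 1, let $X\sim\mathbb P$ be a new covariate, and put
$$k_X=\mathbb K(\cdot,X),\qquad\rho=n/\eta,\qquad C=\rho I+n\hat\Sigma,\qquad\ell=\langle k_X,C^{-1}k_X\rangle_{\mathcal H},\qquad\bar\ell=\mathbb E\min\{\ell,1\}.$$
Given the data and $X$, the value $f^*(X)$ is Gaussian with variance $\sigma^2\ell$. It lies at least one standard deviation from any given number with probability at least $0.3$. So every estimator has risk at least $0.3\,\sigma^2\bar\ell$.

The ratio $\ell/(1+\ell)$ is the ridge leverage of $X$ among all $n+1$ covariates. These leverages are exchangeable, and their sum is at least $N(\eta)$. Hence $\mathbb E\hat d(\eta)\le2\,\mathbb EN(\eta)\le4n\bar\ell$.

For the upper bound, let $g=C^{-1}\sum_if^*(x_i)\mathbb K(\cdot,x_i)$. Given the covariates, $f^*(X)-g(X)$ is centered with variance $\sigma^2\rho\|C^{-1}k_X\|_{\mathcal H}^2\le\sigma^2\ell$. Thus $\mathbb E\|g-f^*\|_{[\sigma]}^2\le\sigma^2\bar\ell$. Also
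$$\|g-f^*\|_n^2+\frac{\|g\|_{\mathcal H}^2}\eta=\sum_j\frac{\varphi_j^2}{1+\eta\hat\lambda_j}$$
has conditional mean $\sigma^2N(\eta)/n$, because $\varphi_j\sim N(0,\sigma^2\eta\hat\lambda_j/n)$. Apply Theorem 2(b) conditionally on $f^*$ and integrate over $u$. The risk of $f_{\tilde T}$ is then at most $c\sigma^2(\bar\ell+1/n)$. ∎

For Proposition 2, the ridge estimate satisfies (8) with $S(\mu)=1/(1+\eta\mu)$. Here $0\le1-S(\mu)\le\min\{1,\eta\mu\}$ and $(1+\eta\mu)S(\mu)^2\le1$. So both norm bounds of Lemma 1 hold, and Section 4.1 applies unchanged. ∎

## 5 Discussion

The fixed design guarantee for early stopping holds at new points without any regularity of the kernel or the covariates. The price is abstention on a fraction of order $\hat d/n$, which is unavoidable in general. Because (5) holds for all of $\mathcal H$, the same region serves any estimator whose empirical error and Hilbert norm are controlled.

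Some limitations remain. Computing the region requires the test covariates or their distribution, although Theorems 1(c) and 2(b) need neither. Our rules assume a known bound on the noise, and (6) examines the whole path up to its horizon. The constants multiplying the approximation error in Theorem 2 exceed one, so it is not an excess risk bound of the kind studied in [19]. A faster way to solve (4), and an extension to losses other than least squares, would both be useful.

## A Auxiliary lemmas for Theorems 1 and 2

### A.1 Proof of Lemma 1

Each factor of $S_t(\mu)$ lies in $[0,1]$, so $(1-\eta_t\mu)_+\le S_t(\mu)\le e^{-\eta_t\mu}$, as in [23]. This gives the first claim of (a). Since $L_tv$ lies in the span of the kernel sections,
$$\|L_tv\|_{n,\eta}^2=\sum_{j:\,\hat\lambda_j>0}\big(1-S_t(\hat\lambda_j)\big)^2\Big(1+\frac1{\eta\hat\lambda_j}\Big)\tilde v_j^2 .$$
The second claim follows from $\min\{1,z\}^2(1+1/z)\le2\min\{1,z\}$.

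If $t=t(\eta)$, then $\eta\mu\le\eta_t\mu+\alpha_t\mu\le\eta_t\mu+1$, which gives the first claim of (b). The second follows from $\|g\|_{n,\eta}^2=\eta^{-1}\langle g,(I+\eta\hat\Sigma)g\rangle_{\mathcal H}$ and $(1+z)\min\{1,e^{2-2z}\}\le2$. ∎

### A.2 Proof of Lemma 2

Condition on the covariates, so that $\mathbb Ee^{\langle a,\tilde w\rangle}\le e^{\sigma^2|a|^2/(2n)}$ for all $a\in\mathbb R^n$. Let $q_j\in[0,1]$, and let $\zeta$ be an independent standard Gaussian vector. Using $e^{|a|^2/2}=\mathbb E_\zeta e^{\langle\zeta,a\rangle}$, we find
$$\mathbb E\exp\Big(\frac n{12\sigma^2}\sum_jq_j\tilde w_j^2\Big)\le\mathbb E\exp\Big(\sum_j\frac{q_j\zeta_j^2}{12}\Big)=\prod_j\Big(1-\frac{q_j}6\Big)^{-1/2}\le e^{\sum_jq_j/10}.$$
Fix an integer $k\ge1$. By Markov's inequality and the monotonicity of $V$, the bound $nV(\eta)/\sigma^2\le\frac54k+12u$ holds for all $\eta$ with $\hat d(\eta)\le k$, except with probability $e^{-u-k/240}$. Sum over $k$, and for each $\eta$ choose $k\in[\hat d(\eta),\hat d(\eta)+1]$. This proves the first bound.

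For the second, write $X_t=\langle a_t,\tilde w\rangle$ with $a_t=(S_t(\hat\lambda_j)^2\varphi_j)_j$, so that $|a_t|\le b_t$. Each coordinate keeps its sign and shrinks with $t$. Hence $|a_t-a_{t'}|^2\le|a_t|^2-|a_{t'}|^2$ for $t<t'$. It follows that $\{a_t:|a_t|\le R\}\cup\{0\}$ has $\epsilon$-covering number at most $1+R^2/\epsilon^2$.

We use Dudley's tail bound [27, Theorem 8.1.6]. If a process has increments with sub-Gaussian norm at most $L$ times the distance, then with probability at least $1-2e^{-v}$ its oscillation is at most
$$cL\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt v\cdot\mathrm{diam}\Big),$$
where $\mathcal N$ is the covering number of the index set.

Apply this with $L=c\sigma/\sqrt n$, $R=2^l\sigma/\sqrt n$ and $v=u+l$, for each integer $l\ge0$. Given $t$, take the least $l$ with $|a_t|\le2^l\sigma/\sqrt n$. Then
$$|X_t|\le\frac{c\sigma^2}n2^l\sqrt{u+l}\le\frac{\sigma^2}n\Big(\frac{4^l}{16}+cu\Big)\le\frac{b_t^2}4+\frac{c\sigma^2u}n .$$
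The last step uses $4^l\sigma^2/n\le4b_t^2$ when $l\ge1$. ∎

## B Auxiliary results for Theorem 3

### B.1 Proof of Lemma 4

A non-negative function $Z$ of independent variables is *self-bounding* if there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Such a function satisfies $\mathbb Ee^{bZ}\le\exp\{(e^b-1)\mathbb EZ\}$ for all real $b$ [5, Theorem 6.12].

Use the notation of Section 4.3, with $A$ the training set, and put $C_i=C_{A\setminus\{i\}}$. The Sherman–Morrison formula and $\rho C_i^{-1}\preceq I$ give
$$0\le N_A-N_{A\setminus\{i\}}=\frac{\rho\,v_i^\top C_i^{-2}v_i}{1+v_i^\top C_i^{-1}v_i}\le\frac{v_i^\top C_i^{-1}v_i}{1+v_i^\top C_i^{-1}v_i}=v_i^\top C_A^{-1}v_i\le1 .$$
Since $\sum_{i\in A}v_i^\top C_A^{-1}v_i=N_A$, the function $N(\eta)$ is self-bounding. ∎

### B.2 Sharpness of the constant

Take the linear kernel on $\mathbb R^d$ and $\mathbb P=N(0,I_d)$, with $d/n\to y\in(0,1)$ and $\eta\to\infty$. The spectral distribution of $\hat\Sigma$ converges to the Marchenko–Pastur law [18], whose support begins at $(1-\sqrt y)^2$. So the $k=\lfloor\sqrt d\rfloor$ smallest eigenvalues are at most $(1-\sqrt y)^2+o_P(1)$.

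Let $\Pi$ project onto their eigenvectors. Averaging the constraint in (4) over these eigenvectors gives
$$(1-\theta)\int(1-h)^2\,\frac{|\Pi x|^2}k\,d\mathbb P(x)\le(1-\sqrt y)^2+o_P(1).$$
Also $\int\big||\Pi x|^2/k-1\big|\,d\mathbb P\le\sqrt{2/k}$. Using $\|h\|_2\ge1-\|1-h\|_2$, we obtain
$$\sqrt{\Delta_\eta(\mathbb P)}\ge1-\frac{1-\sqrt y}{\sqrt{1-\theta}}-o_P(1).$$
As $\theta\to0$, the deterministic part of this bound tends to $\sqrt y$, whereas $N(\eta)/n\le d/n\to y$. ∎

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
2. Y. Averyanov and A. Celisse. Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.
3. J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
4. G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.*, 2018.
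5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *JASA*, 2003.
7. A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*, 2021.
8. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
9. S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.
10. S. Goel, A. Shetty, K. Stavropoulos and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.
11. S. Goldwasser, A. Kalai, Y. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
12. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
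13. K.-S. Jun, A. Cutkosky and F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. *NeurIPS*, 2019.
14. A. Kalai and V. Kanade. Towards optimally abstaining from prediction with OOD test examples. *NeurIPS*, 2021.
15. A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 1994.
16. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
17. C. Mallows. Some comments on $C_p$. *Technometrics*, 1973.
18. V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
19. J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
20. M. Nguyen and N. Mücke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.
21. R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
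22. L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.
23. G. Raskutti, M. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 2014. arXiv:1306.3574.
24. M. Schölpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.
25. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
26. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
27. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
28. Y. Wei, F. Yang and M. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. arXiv:1707.01543.
29. Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 2007.
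30. H. Zhang, Y. Li and Q. Lin. On the optimality of misspecified spectral algorithms. arXiv:2303.14942.
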